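\documentclass[12pt]{amsart}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\maxwt}{maxwt}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\GR}{GR}
\DeclareMathOperator{\AR}{AR}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}}

\title{Code distances and generalized weights: a minimax theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{94B05, 94B65, 15A69, 11B30}
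\keywords{Code distances, generalized weights, rank-metric codes, geometric rank, analytic rank, field extensions.}

\begin{document}

\begin{abstract}
In this paper, we prove that the subcode distances of a linear code and its generalized weights, listed in reverse order, agree up to absolute constant factors in the value and in the index. This holds over every finite field for the Hamming, rank, and sum-rank metrics, where the weight of a space of matrices is its generic rank. It also holds for tensor codes with the geometric or the analytic rank, with constants that depend only on the order of the tensors. The proof shows that, if a fraction $q^{-\gamma}$ of the matrices in a linear space over $\FF_q$ have rank at most $w$, then all the matrices in some subspace of codimension at most $2\gamma$ have rank at most $20w$. This is the form of bound predicted by the polynomial Bogolyubov conjecture. Our inequalities hold over all finite extensions of the base field, and in the rank metric they are asymptotically optimal as the degree of the extension grows. Finally, we compute the asymptotic code distances of every block code, and deduce that they are matroid invariants and satisfy duality.
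\end{abstract}

\maketitle

\section{Introduction}

Consider a finite-dimensional $\FF_q$-vector space $V$ with a weight function, such as the Hamming weight of a vector, the rank of a matrix, or the sum of the ranks of a tuple of matrices. To a $k$-dimensional linear code $C\subseteq V$, Camps-Moreno, Gorla, and L\'opez~\cite{CGL25} attach the subcode distances
$$\alpha_i(C)=\max\{d_{\min}(D)\ :\ D\subseteq C,\ \dim D=i\},\qquad 1\leq i\leq k,$$
together with supercode, greedy, and asymptotic versions. They show that these invariants are not determined by the matroid or the $q$-polymatroid of $C$, and that they obey no duality. In this they differ from the classical generalized weights. We write
$$d_r(C)=\min\{\wt(D)\ :\ D\subseteq C,\ \dim D=r\},$$
where $\wt(D)$ is the weight of a generic element of $D$. This is the size of the support for a block code, and the generic rank for a space of matrices.

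The first sequence is a maximum of minima and the second is a minimum of maxima. Two subcodes of dimensions $i$ and $k-i+1$ share a nonzero word, so $\alpha_i(C)\leq d_{k-i+1}(C)$. For the Rayleigh quotient of a Hermitian matrix the corresponding inequality is an equality, by the Courant--Fischer Theorem. For codes the ratio of the two sides is unbounded. One may still ask whether a large subcode of small weight is essentially the only obstruction to the existence of a good subcode.

We prove that it is. Let $\alpha_i^\ell(C)$ be the $i$-th subcode distance of $C\otimes\FF_{q^\ell}$ and let $H_Q$ be the $Q$-ary entropy function. In the Hamming, rank, and sum-rank metrics, for all $1\leq i\leq j\leq k$ and all $\ell\geq 1$, we show that
\begin{equation}\label{eq:intro}
\frac12\,H_{q^\ell}^{-1}\!\left(1-\frac{i-1}{j}\right)d_{k-j+1}(C)\ \leq\ \alpha_i^\ell(C)\ \leq\ d_{k-i+1}(C).
\end{equation}
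The lower bound is a Gilbert--Varshamov Bound inside an arbitrary code. In particular,
$$\alpha_j(C)\leq d_{k-j+1}(C)\leq 20\,\alpha_{\lceil j/2\rceil}(C),$$
whatever the field and the size of the ambient space. The proof applies to every weight that is the degree of a fixed polynomial in a given direction. We show that the geometric rank of tensors of any fixed order is equivalent to such a weight, the polynomial being the resultant. Hence the theorem extends to tensor codes, with constants depending on the order.

Behind~\eqref{eq:intro} lies a structure theorem for the words of small weight:
\begin{quote}
$(*)$ If at least a fraction $q^{-\gamma}$ of the words of $C$ have weight at most $w$, then $C$ has a subcode of codimension at most $2\gamma$ all of whose words have weight at most $20w$.
\end{quote}
The closest earlier results concern ranks of tensors. The linear comparison of slice rank and analytic rank for $3$-tensors~\cite{AKZ21,CM22} yields, for matrices, a subcode whose codimension and ranks are both $O(\gamma+w)$. After repeating each matrix along a block diagonal, this gives $(*)$ with other constants when $\gamma\geq w$. It does not do so when $\gamma$ is much smaller than $w$. For spaces of tensors of higher order, \cite{MZ22} gives a bound which is quasi-linear in $\gamma+w$. Subspaces of large rank are also found in~\cite{Bri19} and in~\cite[Proposition~12]{APV26}, under the assumption that $\dim C$ is large compared to the size of the tensors or matrices.

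Over $\FF_2$, a statement like $(*)$ would follow from the polynomial Bogolyubov conjecture, which asserts that a bounded sumset of a set of density $2^{-\gamma}$ contains a subspace of codimension $O(\gamma)$. The known general results lose in one of the two parameters. For instance, one has codimension $O(\gamma^2)$ with eight summands~\cite{HKL26}, and codimension $O(\gamma)$ with a number of summands that grows with $\gamma$~\cite{GGMT24}. We obtain $(*)$ unconditionally. We do not claim that our subcode lies in a bounded sumset of the words of small weight.

The rest of the paper is arranged in five sections. Section~\ref{sec:prelim} introduces degree weights. In Section~\ref{sec:main} we prove~\eqref{eq:intro} and $(*)$, see Theorem~\ref{thm:main} and Theorem~\ref{thm:bogolyubov}. Section~\ref{sec:classical} improves the bound for block codes and shows that it is asymptotically optimal for rank-metric codes as $\ell$ grows. Section~\ref{sec:tensors} treats tensor codes. In Section~\ref{sec:asymptotic} we show that subcode distances are stable under field extensions up to constant factors, and Theorem~\ref{thm:exact} computes the asymptotic code distances of block codes. This last theorem is our only result on supercode distances.

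\section{Preliminaries}\label{sec:prelim}

We denote by $K$ an algebraic closure of $\FF_q$. For an $\FF_q$-vector space $U$ and a field $L\supseteq\FF_q$ we write $U_L=U\otimes_{\FF_q}L$, and we abbreviate $U_{\FF_{q^\ell}}$ to $U_\ell$. Throughout, $C\subseteq V$ is a linear code of dimension $k\geq 1$.

\begin{definition}\label{def:degree}
Let $V\subseteq E$ be finite-dimensional $\FF_q$-vector spaces and let $f\neq 0$ be a polynomial on $E$ with coefficients in $\FF_q$. Let $y$ be a vector of $\dim E$ indeterminates. For a field $L\supseteq \FF_q$ and $v\in V_L$, set
$$\wt(v)=\deg_t f(y+tv).$$
We call $\wt$ a {\bf degree weight} if $\wt(v)>0$ for all $0\neq v\in V_K$. The {\bf weight} $\wt(D)$ of a subspace $D=\langle v_1,\ldots,v_r\rangle\subseteq V_L$ is the total degree of $f(y+t_1v_1+\cdots+t_rv_r)$ in $t_1,\ldots,t_r$.
\end{definition}

Over the real numbers, the same formula defines the rank function of a hyperbolic polynomial, see~\cite{Bra11}.

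\begin{example}\label{ex:metrics}
The polynomial $f=y_1\cdots y_n$ gives the Hamming weight, and $\wt(D)$ is the size of the support of $D$. If $V=\FF_q^{m\times n}$ is embedded in a space $E$ of square matrices by adding zeros, then $f=\det$ gives the rank, and $\wt(D)$ is the generic rank of $D$. The rank of a matrix in $V_L$ is computed over $L$. A product of determinants in disjoint sets of variables gives the sum-rank weight.
\end{example}

Unless we say otherwise, $\wt$ is a degree weight. Expand $f(y+x)=\sum_a y^af_a(x)$, where the $f_a$ are polynomials on $V$, and let $\mathcal G$ be the set of the nonzero homogeneous components of the $f_a$. We write $\ord_v(g)$ for the order of vanishing of a polynomial $g$ at $v$.

\begin{lemma}\label{lem:basic}
Let $L\supseteq\FF_q$ be a field, let $v,v'\in V_L$, and let $D=\langle v_1,\ldots,v_r\rangle\subseteq V_L$.
\begin{enumerate}
\item We have $\wt(v)=\max\{\deg g : g\in\mathcal G,\ g(v)\neq 0\}$. The number $\wt(D)$ depends only on $D$ and is preserved by extension of scalars. If $L$ is infinite, it is the largest weight of an element of $D$.
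\item For any $v_{r+1},\ldots,v_m\in V_L$, the total degree of $f(y+t_1v_1+\cdots+t_mv_m)$ in $t_1,\ldots,t_r$ is $\wt(D)$.
\item We have $\wt(v+v')\leq\wt(v)+\wt(v')$, and $\wt(cv)=\wt(v)$ for $c\in L^*$.
\item Every $g\in\mathcal G$ satisfies $\ord_v(g)\geq\deg g-\wt(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient of $y^at^s$ in $f(y+tv)$ is the value at $v$ of the component of degree $s$ of $f_a$. In the same way, $\wt(D)$ is the largest degree of a form in $\mathcal G$ whose restriction to $D$ is a nonzero polynomial. This gives (1). Part (2) holds because translating $y$ by $\sum_{h>r}t_hv_h$ is an automorphism of the coefficient ring $L[y,t_{r+1},\ldots,t_m]$. By (2), $f(y+t_1v+t_2v')$ has degree $\wt(v)$ in $t_1$ and degree $\wt(v')$ in $t_2$. Setting $t_1=t_2$ gives the inequality in (3), and the equality is clear.

Let $z$ be a vector of indeterminates on $V$. By (2), $f(y+tv+z)$ has degree $\wt(v)$ in $t$. Hence $g(tv+z)$ has degree at most $\wt(v)$ in $t$. It is homogeneous of degree $\deg g$ in $(t,z)$, so each of its monomials has degree at least $\deg g-\wt(v)$ in $z$. Setting $t=1$ proves (4).
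\end{proof}

\begin{definition}
For $1\leq r\leq k$, the $r$-th {\bf generalized weight} of $C$ is
$$d_r(C)=\min\{\wt(D)\ :\ D\subseteq C,\ \dim D=r\}.$$
\end{definition}

Clearly $1\leq d_1(C)\leq\cdots\leq d_k(C)$. For block codes these are the weights of Wei~\cite{Wei91}. For rank-metric codes they can be much smaller than the weights defined through row or column supports, as in~\cite{Rav16}. No minimax theorem holds for the latter. Indeed, the matrices $e_1x^T+xe_1^T$ with $x_1=0$ have rank at most $2$, while an $r$-dimensional space of them has row and column supports of dimension $r+1$.

We recall some definitions from~\cite{CGL25}. For $k\leq i\leq\dim V$, the {\bf supercode distance} $\alpha_i(C)$ is the largest minimum distance of an $i$-dimensional code containing $C$. The {\bf extended} and {\bf asymptotic code distances} are
$$\alpha_i^\ell(C)=\alpha_i(C_\ell)\qquad\text{and}\qquad\alpha_i^\infty(C)=\max_{\ell\geq1}\alpha_i^\ell(C).$$
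Starting from the zero code, one calls an $i$-dimensional subcode {\bf greedy} if it has the largest minimum distance among those containing a greedy subcode of dimension $i-1$. This minimum distance is the {\bf greedy subcode distance} $\alpha_i^g(C)$, and $\alpha_i^g(C)\leq\alpha_i(C)$.

For a real number $w\geq0$ we write $B(C,w)=\{v\in C : \wt(v)\leq w\}$. The next lemma is the usual Gilbert--Varshamov argument.

\begin{lemma}\label{lem:greedy}
Let $1\leq i\leq k$. If $|B(C,w)|<q^{k-i+1}$, then $\alpha_i^g(C)>w$.
\end{lemma}

\begin{proof}
Let $D\subseteq C$ have dimension less than $i$ and no nonzero word of weight at most $w$. Since $|D+B(C,w)|<q^k$, there is a $v\in C$ outside $D+B(C,w)$. Then $D+\langle v\rangle$ is a larger subcode with minimum distance greater than $w$. Apply this to greedy subcodes of dimensions $0,1,\ldots,i-1$ in turn.
\end{proof}

The {\bf $Q$-ary entropy function} is
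$$H_Q(\delta)=\delta\log_Q(Q-1)-\delta\log_Q\delta-(1-\delta)\log_Q(1-\delta).$$
It is an increasing bijection from $[0,1-1/Q]$ to $[0,1]$. We have $H_2(1/10)<0.47$ and $H_Q(\delta)\leq\delta+H_2(\delta)/\log_2Q$, hence
\begin{equation}\label{eq:tenth}
H_Q(1/10)<1/2\qquad\text{for every integer } Q\geq2.
\end{equation}

We use B\'ezout's Theorem in the following form.

\begin{proposition}[{\cite[Theorem 12.3 and Corollary 12.4]{Ful98}}]\label{prop:bezout}
If $p_1,\ldots,p_k\in K[x_1,\ldots,x_k]$ are nonconstant and their set $S$ of common zeros in $K^k$ is finite, then
$$\sum_{v\in S}\ \prod_{u=1}^k\ord_v(p_u)\leq\prod_{u=1}^k\deg p_u.$$
\end{proposition}

\section{The minimax theorem}\label{sec:main}

In this section, we bound the number of words of small weight in two steps. First we bound it in terms of the dimensions of certain varieties. Then we bound these dimensions in terms of the generalized weights. By Lemma~\ref{lem:basic}, the set
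$$X_r=\{v\in C_K\ :\ \wt(v)\leq r\}$$
is the zero set of the forms in $\mathcal G$ of degree greater than $r$.

\begin{definition}
For $1\leq u\leq k$, the $u$-th {\bf geometric weight} $\beta_u(C)$ is the least integer $r$ such that $\dim X_r\geq u$.
\end{definition}

\subsection{Counting the words of small weight}

The proof of the next theorem intersects hypersurfaces that vanish to high order, as in the zero estimates of transcendence theory~\cite{Phi86}. For block codes, bounds of a similar shape are known in list decoding, see~\cite{Tam24}.

\begin{theorem}\label{thm:count}
Let $\ell\geq1$, $Q=q^\ell$, and $w\geq0$. Then
$$|B(C_\ell,w)|\leq\prod_{u=1}^k\min\left\{Q,\ \frac{\beta_u(C)}{\beta_u(C)-w}\right\},$$
where the fraction is read as $+\infty$ if $\beta_u(C)\leq w$.
\end{theorem}

\begin{proof}
Write $B=B(C_\ell,w)$ and $\beta_u=\beta_u(C)$, and let $\mu_u$ be the $u$-th factor of the product. A basis of $C$ identifies $C_K$ with $K^k$ and $B$ with a subset of $\FF_Q^k$. Say that a nonconstant polynomial $p$ on $K^k$ is $u$-good if
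$$\ord_v(p)\geq\deg p/\mu_u\qquad\text{for every } v\in B.$$

We claim that, for every irreducible variety $Z\subseteq K^k$ of dimension $u\geq1$, some $u$-good polynomial does not vanish identically on $Z$. If $\mu_u=Q$, take $x_h^Q-x_h$, where $x_h$ is a coordinate which is not constant on $Z$. Otherwise $\beta_u>w$ and $1/\mu_u=1-w/\beta_u$. Since $\dim X_{\beta_u-1}<u$, some point of $Z$ has weight at least $\beta_u$. Hence some $g\in\mathcal G$ of degree $s\geq\beta_u$ does not vanish identically on $Z$. By Lemma~\ref{lem:basic}(4), the restriction of $g$ to $C_K$ vanishes to order at least $s-w\geq s/\mu_u$ at every point of $B$. This proves the claim.

We now choose $p_k,p_{k-1},\ldots,p_1$ such that $p_u$ is $u$-good and the zero set of $p_u,\ldots,p_k$ has pure dimension $u-1$. Suppose that $p_{u+1},\ldots,p_k$ have been chosen, and let $Z_1,\ldots,Z_m$ be the components of their zero set. For $u=k$ this set is $K^k$. Apply the claim to each $Z_h$, and raise the resulting polynomials to powers so that they have a common degree $N$. A general $K$-linear combination $p_u$ of these powers vanishes identically on no $Z_h$. It has degree at most $N$ and order at least $N/\mu_u$ at every point of $B$. As $0\in B$, it is nonconstant, hence $u$-good, and the new zero set is nonempty and of pure dimension $u-1$.

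The zero set of $p_1,\ldots,p_k$ is finite and contains $B$. Proposition~\ref{prop:bezout} gives
$|B|\prod_u(\deg p_u/\mu_u)\leq\prod_u\deg p_u$, as required.
\end{proof}

\subsection{From the algebraic closure to the base field}

The variety $X_r$ need not be linear, and its components need not be defined over $\FF_q$. The next two lemmas deal with these two difficulties.

\begin{lemma}\label{lem:tangent}
For every $r\geq0$ there is a subspace $W\subseteq C_K$ with $\dim W=\dim X_r$ and $\wt(W)\leq2r$.
\end{lemma}

\begin{proof}
Let $Z$ be a component of $X_r$ of maximal dimension, with its reduced structure, and let $W$ be the tangent space to $Z$ at a smooth point $z$. By smoothness, for each $v\in W$ there is a $K[[\tau]]$-valued point of $Z$ of the form $z(\tau)=z+\tau v+\cdots$. The forms in $\mathcal G$ of degree greater than $r$ vanish at $z(\tau)$, so $z(\tau)$ has weight at most $r$ over $K((\tau))$. By Lemma~\ref{lem:basic}(3), the vector $(z(\tau)-z)/\tau$ has weight at most $2r$. Thus every form in $\mathcal G$ of degree greater than $2r$ vanishes on it. Setting $\tau=0$ gives $\wt(v)\leq2r$.
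\end{proof}

The following argument uses Kempf's idea that an optimal filtration is unique, and therefore rational~\cite{Kem78}. Derksen applied this idea to ranks of tensors in~\cite{Der22}.

\begin{lemma}\label{lem:descent}
Every subspace $W\subseteq C_K$ satisfies
$$\dim W\leq\sum_{u=1}^k\min\left\{1,\ \frac{\wt(W)}{d_u(C)}\right\}.$$
\end{lemma}

\begin{proof}
The space $W$ is defined over a finite extension $L$ of $\FF_q$, so we may assume that $W\subseteq C_L$. Consider the pairs $(b,\lambda)$, where $b=(b_1,\ldots,b_k)$ is a basis of $C_L$ and $\lambda\in[0,1]^k$. Such a pair defines the filtration
$$F^\theta=\langle b_h\ :\ \lambda_h\geq\theta\rangle,\qquad 0\leq\theta\leq1.$$
Call the pair admissible if $\sum_h\lambda_h=\dim W$ and
\begin{equation}\label{eq:admissible}
\sum_h\lambda_ha_h\leq\wt(W)\quad\text{whenever } t_1^{a_1}\cdots t_k^{a_k}\text{ occurs in } f\Big(y+\sum_ht_hb_h\Big).
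\end{equation}
To obtain an admissible pair, extend a basis of $W$ to a basis of $C_L$, and let $\lambda$ be $1$ on the basis of $W$ and $0$ elsewhere. Condition~\eqref{eq:admissible} holds by Lemma~\ref{lem:basic}(2).

Suppose that $(b,\lambda)$ and $(b',\lambda')$ define the same filtration. Then $\lambda'$ is a permutation of $\lambda$, and each $b'_m$ is a combination of the $b_h$ with $\lambda_h\geq\lambda'_m$. Hence $f(y+\sum_mt'_mb'_m)$ is obtained from $f(y+\sum_ht_hb_h)$ by replacing each $t_h$ with a combination of the $t'_m$ with $\lambda'_m\leq\lambda_h$. This substitution preserves~\eqref{eq:admissible}. Therefore admissibility and the number $\sum_h\lambda_h^2$ depend only on the filtration.

There are finitely many bases, and for each of them the admissible $\lambda$ form a compact convex set. So some admissible filtration minimizes $\sum_h\lambda_h^2$. We claim that it is unique. Any two flags of a vector space have a common adapted basis, so two minimizing filtrations are given by pairs $(b,\lambda)$ and $(b,\lambda')$ with the same $b$. The pair $(b,(\lambda+\lambda')/2)$ is admissible, and strict convexity forces $\lambda=\lambda'$.

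Since $f$ and $C$ are defined over $\FF_q$, the Galois group of $L/\FF_q$ permutes the admissible filtrations and preserves $\sum_h\lambda_h^2$. It therefore fixes the minimizing filtration, whose members are then defined over $\FF_q$. Thus there is an admissible pair with $b_1,\ldots,b_k\in C$ and $\lambda_1\geq\cdots\geq\lambda_k$. As $\wt(\langle b_1,\ldots,b_u\rangle)\geq d_u(C)$, some monomial in $t_1,\ldots,t_u$ of degree at least $d_u(C)$ occurs in~\eqref{eq:admissible}. Hence $\lambda_ud_u(C)\leq\wt(W)$. Since also $\lambda_u\leq 1$, summing over $u$ gives the result.
\end{proof}

\begin{theorem}\label{thm:dimension}
For every $r\geq0$ we have $\dim X_r\leq\sum_{u=1}^k\min\{1,2r/d_u(C)\}$. In particular,
$$\beta_{k-j+h}(C)\geq\frac{h}{2j}\,d_{k-j+1}(C)\qquad\text{for } 1\leq h\leq j\leq k.$$
\end{theorem}

\begin{proof}
The first inequality combines Lemma~\ref{lem:tangent} and Lemma~\ref{lem:descent}. For $r=\beta_{k-j+h}(C)$ it gives $k-j+h\leq k-j+2rj/d_{k-j+1}(C)$.
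\end{proof}

\subsection{The main results}

We first show that the entropy function controls the words of small weight in every code.

\begin{proposition}\label{prop:tail}
Let $1\leq j\leq k$, $\ell\geq 1$, $Q=q^\ell$, and $0<\delta<1-1/Q$. Then
$$\left|B\left(C_\ell,\ \tfrac{\delta}{2}\,d_{k-j+1}(C)\right)\right|\leq Q^{\,k-j(1-H_Q(\delta))}.$$
\end{proposition}

\begin{proof}
Let $x_0=\delta Q/(Q-1)<1$. Define $\varphi(x)=1$ for $x\leq x_0$ and $\varphi(x)=\log_Q\frac{x}{x-\delta}$ for $x\geq x_0$. This function is continuous and non-increasing. In Theorem~\ref{thm:count}, bound the first $k-j$ factors by $Q$. By Theorem~\ref{thm:dimension}, the factor of index $k-j+h$ is at most $Q^{\varphi(h/j)}$. Moreover $\sum_{h=1}^j\varphi(h/j)\leq j\int_0^1\varphi$. Using $x_0-\delta=x_0/Q$, we find
\begin{align*}
\int_0^1\varphi&=x_0+\Big[x\log_Qx-(x-\delta)\log_Q(x-\delta)\Big]_{x_0}^1\\
&=\delta-\delta\log_Qx_0-(1-\delta)\log_Q(1-\delta)=H_Q(\delta).\qedhere
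\end{align*}
\end{proof}

\begin{theorem}[Minimax theorem]\label{thm:main}
Let $C\subseteq V$ be a $k$-dimensional code, where $V$ carries a degree weight. For all $1\leq i\leq j\leq k$ and $\ell\geq1$,
$$\frac12\,H_{q^\ell}^{-1}\!\left(1-\frac{i-1}{j}\right)d_{k-j+1}(C)\ \leq\ \alpha_i^g(C_\ell)\ \leq\ \alpha_i^\ell(C)\ \leq\ d_{k-i+1}(C).$$
In particular,
\begin{equation}\label{eq:twenty}
\alpha_j^\ell(C)\leq d_{k-j+1}(C)\leq20\,\alpha^\ell_{\lceil j/2\rceil}(C).
\end{equation}
\end{theorem}

\begin{proof}
Let $D\subseteq C$ have dimension $k-i+1$ and weight $d_{k-i+1}(C)$. Every $i$-dimensional subcode of $C_\ell$ contains a nonzero word of $D_\ell$, and this word has weight at most $\wt(D)$. This proves the upper bound.

Let $Q=q^\ell$ and $0<\delta<H_Q^{-1}(1-(i-1)/j)$. Then $k-j(1-H_Q(\delta))<k-i+1$. Proposition~\ref{prop:tail} and Lemma~\ref{lem:greedy}, applied over $\FF_Q$, give $\alpha_i^g(C_\ell)>\frac\delta2d_{k-j+1}(C)$. The lower bound follows by taking the supremum over $\delta$. For $i=\lceil j/2\rceil$ we have $(i-1)/j<1/2$, so we may take $\delta=1/10$ by~\eqref{eq:tenth}.
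\end{proof}

Since the lower bound holds for the greedy subcode distances, a single chain of subcodes satisfies it for all $i$ at once.

\begin{theorem}\label{thm:bogolyubov}
Let $C\subseteq V$ be a code, where $V$ carries a degree weight, and suppose that $|B(C,w)|\geq q^{-\gamma}|C|$. For every $0<\delta<1-1/q$ there is a subcode $D\subseteq C$ with
$$\dim C-\dim D\leq\frac{\gamma}{1-H_q(\delta)}\qquad\text{and}\qquad\wt(D)\leq\frac{2w}{\delta}.$$
In particular, some subcode of codimension at most $2\gamma$ has weight at most $20w$.
\end{theorem}

\begin{proof}
Let $j=\lfloor\gamma/(1-H_q(\delta))\rfloor+1$. If $j>k$, take $D=0$. Otherwise, take $D$ of dimension $k-j+1$ and weight $d_{k-j+1}(C)$. If $\wt(D)>2w/\delta$, then Proposition~\ref{prop:tail} gives $|B(C,w)|\leq q^{k-j(1-H_q(\delta))}<q^{k-\gamma}$, a contradiction. For the last statement, take $\delta=1/10$.
\end{proof}

\section{The classical metrics}\label{sec:classical}

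\subsection{Hamming distance}

We begin by showing that the change of index in~\eqref{eq:twenty} cannot be removed.

\begin{example}\label{ex:index}
Let $C=\FF_2^n$ with $n=2^s$. A matrix with $s$ rows and $n$ columns has a zero column or two equal columns, so $\alpha_{n-s}(C)\leq2$. On the other hand, $d_{s+1}(C)=s+1$.
\end{example}

For block codes Lemma~\ref{lem:tangent} and Lemma~\ref{lem:descent} are not needed, and one obtains a better bound.

\begin{proposition}
Let $C\subseteq\FF_q^n$ be a $k$-dimensional block code. For $1\leq i\leq j\leq k$ and $\ell\geq1$,
$$\alpha_i^\ell(C)\geq\left(1-q^{-\ell(j-i+1)/j}\right)d_{k-j+1}(C).$$
In particular, $d_{k-j+1}(C)\leq4\,\alpha_{\lceil j/2\rceil}(C)$.
\end{proposition}

\begin{proof}
The variety $X_r$ is the union of the spaces $D_K$, where $D$ ranges over the subcodes of $C$ whose support has at most $r$ elements. Hence $\beta_u(C)=d_u(C)$ for all $u$. Let $Q=q^\ell$ and $0<\delta<1-Q^{-(j-i+1)/j}$. By Theorem~\ref{thm:count},
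$$|B(C_\ell,\delta\,d_{k-j+1}(C))|\leq Q^{k-j}(1-\delta)^{-j}<Q^{k-i+1}.$$
We conclude by Lemma~\ref{lem:greedy}. The last statement follows from $1-2^{-1/2}>1/4$.
\end{proof}

\subsection{Rank and sum-rank metric}

As $\ell$ grows, the coefficient in Theorem~\ref{thm:main} tends to $\frac12(1-\frac{i-1}{j})$. We now show that this is optimal for every limiting value of $i/j$. The examples are rank-metric codes, so the same holds in the sum-rank metric.

\begin{theorem}\label{thm:sharp}
Fix $q$ and a rational number $0\leq\rho<1$ with denominator $t$. There is a sequence of rank-metric codes $C$ over $\FF_q$, with indices $i\leq j\leq k=\dim C$, such that $j\to\infty$, $i/j\to\rho$, and
$$\alpha_i^\ell(C)\leq\frac{1-\rho}{2}\,d_{k-j+1}(C)\qquad\text{for every multiple $\ell$ of $t$.}$$
\end{theorem}

\begin{proof}
Let $L=\FF_{q^t}$, let $m$ be large, and let $U=L^n$ with $n=m(m+1)/2$. A random $m$-tuple of quadratic forms on $U$ vanishes on a given $m$-dimensional subspace with probability $|L|^{-mn}$, and there are fewer than $|L|^{mn}$ such subspaces. So there are quadratic forms $P_1,\ldots,P_m$ which do not all vanish on any $m$-dimensional subspace.

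Let $\omega_1,\ldots,\omega_m$ be a basis of the extension $L'$ of $L$ of degree $m$. Let $A$ be the Clifford algebra of the quadratic form $P=\sum_a\omega_aP_a$ on $U\otimes_LL'$. It is a finite-dimensional $L'$-algebra which contains $U$, and
\begin{equation}\label{eq:clifford}
v^2=\sum_{a=1}^mP_a(v)\,\omega_a\qquad\text{for } v\in U.
\end{equation}
Let $N=\dim_{\FF_q}A$. Left multiplication identifies $U$ with a code $C\subseteq\FF_q^{N\times N}$ of dimension $k=tn$.

Let $D\subseteq C$ have dimension $tm$ over $\FF_q$. If $P$ vanished at all the points of $D$, so would its polar form. Then $P_1,\ldots,P_m$ would vanish on the $L$-span of $D$, which has dimension at least $m$. Hence $P(v)\neq0$ for some $v\in D$, and this $v$ is invertible. Therefore $d_{k-j+1}(C)=N$ for $j=tn-tm+1$.

Now let $t\mid\ell$. The $t$ embeddings $\sigma$ of $L$ in $\FF_{q^\ell}$ over $\FF_q$ give decompositions $C_\ell=\bigoplus_\sigma U_\sigma$ and $A_\ell=\bigoplus_\sigma A_\sigma$, with $\dim U_\sigma=n$ and $\dim A_\sigma=N/t$. A word $v=(v_\sigma)_\sigma$ is block diagonal, with $v_\sigma$ acting on $A_\sigma$. Identity~\eqref{eq:clifford} persists under extension of scalars, so $v_\sigma^2=0$ if the $m$ quadratic forms $P_a^\sigma$ vanish at $v_\sigma$.

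Let $i=\rho tn+2tm+1$. Any $i$-dimensional subcode of $C_\ell$ has a subspace of dimension $2tm+1$ on which $\rho t$ prescribed blocks are zero. By the Chevalley--Warning Theorem, this subspace contains a word $v\neq0$ at which the $tm$ forms $P_a^\sigma(v_\sigma)$ vanish. Each of the other $(1-\rho)t$ blocks of $v$ has square zero, hence rank at most $N/(2t)$. Thus $\alpha_i^\ell(C)\leq(1-\rho)N/2$. Finally, $i/j\to\rho$ as $m\to\infty$.
\end{proof}

\begin{remark}
For $\rho=0$ we have $t=1$, so the factor $1/2$ is needed even without extending the field. We do not determine the best possible coefficient for fixed $q$ and $\ell$.
\end{remark}

\section{Tensor codes}\label{sec:tensors}

In this section, $V$ is the space of multilinear forms $T$ on $\FF_q^{n_1}\times\cdots\times\FF_q^{n_s}$, where $s\geq2$. We start by recalling two weights on $V$, both of which are the matrix rank for $s=2$.

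\begin{definition}
Consider the equations $T(x_1,\ldots,x_{s-1},\cdot)=0$. The {\bf geometric rank} $\GR(T)$ is the codimension of their set of solutions over $K$, see~\cite{KMZ23}. The {\bf analytic rank} is the number $\AR(T)$ such that a fraction $q^{-\AR(T)}$ of the tuples $(x_1,\ldots,x_{s-1})$ over $\FF_q$ are solutions, see~\cite{GW11}.
\end{definition}

By results of Chen and Ye~\cite{CY24} and of Moshkovitz and Zhu~\cite{MZ24}, there are constants $c_s,c'_s>0$, depending only on $s$, such that
\begin{equation}\label{eq:ARGR}
c_s\GR(T)\leq\AR(T)\leq c'_s\GR(T)
\end{equation}
over every finite field. We use this only for the statements on the analytic rank.

To compare the geometric rank with a degree weight, we replace the determinant by the resultant. We need the following properties of the resultant of $n$ forms $G_1,\ldots,G_n$ of positive degrees $e_1,\ldots,e_n$ in $x_1,\ldots,x_n$. They hold in every characteristic, see~\cite{Jou91}.
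\begin{itemize}
\item[(R1)] $\Res$ is an integer polynomial in the coefficients, homogeneous of degree $\prod_{h\neq m}e_h$ in those of $G_m$. Over $K$, it vanishes if and only if the forms have a common zero other than $0$.
\item[(R2)] $\Res$ does not change if a homogeneous multiple of one form is added to another form, the two summands having the same degree. An invertible linear change of variables multiplies it by a nonzero constant.
\item[(R3)] If $G_1,\ldots,G_{n-1}$ do not involve $x_n$, and $x_n^{e_n}$ has coefficient $1$ in $G_n$, then $\Res(G_1,\ldots,G_n)=\Res(G_1,\ldots,G_{n-1})^{e_n}$.
\end{itemize}

Let $E$ be the space of $n$-tuples of forms of degree $e\geq1$ in $n$ variables over $\FF_q$. For $F\in E_K$, let $\hgt(F)$ be the codimension of the zero set of $F$ in $K^n$, and let
$$\wt(F)=\deg_t\Res(G+tF),$$
where $G$ has indeterminate coefficients. This is the degree of the resultant minus its multiplicity at $F$. That multiplicity is expressed through projective degrees in~\cite{DTZ26}. We need a two-sided comparison with $\hgt(F)$, which we prove directly. The expansion at a smooth point in the last step goes back to Schmidt~\cite{Sch85}, see also~\cite{CM23}.

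\begin{theorem}\label{thm:resultant}
For every $F\in E_K$,
$$\hgt(F)\ \leq\ \frac{\wt(F)}{e^{n-1}}\ \leq\ e\left(1+\frac12+\cdots+\frac1e\right)\hgt(F).$$
In particular, $\wt$ is a degree weight on $E$.
\end{theorem}

\begin{proof}
We may assume that $F\neq0$. Let $c=\hgt(F)\geq 1$. By (R1) and (R2), invertible linear changes of the variables and of the equations multiply $\Res$ by nonzero constants, so they preserve $\wt$.

We first prove the lower bound. After general changes of this kind, $F_1,\ldots,F_c$ cut out a cone of codimension $c$, which meets the space $x_{c+1}=\cdots=x_n=0$ only at $0$. Let
$$\Phi=\Res(G_1+t_1F_1,\ldots,G_n+t_nF_n).$$
The coefficient of $t_1^{a_1}\cdots t_n^{a_n}$ in $\Phi$ is homogeneous of degree $e^{n-1}-a_h$ in $G_h$ for each $h$. Hence no cancellation occurs when we set all the $t_h$ equal to $t$, and $\wt(F)$ is the total degree of $\Phi$ in $t_1,\ldots,t_n$. Specializing to $G=(0,\ldots,0,x_{c+1}^e,\ldots,x_n^e)$ and $t_{c+1}=\cdots=t_n=0$ gives
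$$(t_1\cdots t_c)^{e^{n-1}}\Res(F_1,\ldots,F_c,x_{c+1}^e,\ldots,x_n^e)\neq0.$$
Thus $\wt(F)\geq ce^{n-1}$.

Next, let $g$ be a form of degree $a$ with $1\leq a\leq e$, and let $F'$ be an $n$-tuple of forms of degree $e-a$. Introduce a new variable $z$. By (R3) and (R2),
$$\Res(G+tgF')^a=\Res(G+tgF',\ z^a-tg)=\Res(G+z^aF',\ z^a-tg).$$
On the right, $t$ occurs only in the last form, and the resultant has degree $e^n$ in the coefficients of that form. Therefore
\begin{equation}\label{eq:product}
\wt(gF')\leq e^n/a.
\end{equation}

Finally, let $p$ be a smooth point of a component of codimension $c$ of the zero set of $F$, taken with its reduced structure. Choose linear coordinates $x=(x',x'')$, with $c$ coordinates in $x''$, such that the tangent space at $p$ is $x''=0$. By the formal implicit function theorem, there are power series $\phi_1,\ldots,\phi_c\in K[[x']]$, with no terms of degree less than $2$, such that $F(p+(x',\phi(x')))=0$. So each entry of $F(p+(x',0))$ lies in the ideal $(\phi_1,\ldots,\phi_c)$ of $K[[x']]$. Its homogeneous component of degree $e$ is the corresponding entry of $F(x',0)$. Hence the entries of $F(x',0)$ lie in the ideal of $K[x']$ generated by the homogeneous components of the $\phi_h$ of degrees $2,\ldots,e$.

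Adding the $c$ coordinates $x''$ to these generators, we write $F$ as a sum of tuples of the form $gF'$, with at most $c$ summands for each value $1,\ldots,e$ of $\deg g$. The upper bound follows from~\eqref{eq:product} and Lemma~\ref{lem:basic}(3).
\end{proof}

In the next statement, all distances are computed with the chosen rank over the relevant field, and $\maxwt(D)$ is the largest rank of an element of $D$.

\begin{theorem}\label{thm:tensors}
For each $s\geq2$ there is a constant $\kappa_s$ such that the following holds, both for the geometric and for the analytic rank. Let $C$ be a $k$-dimensional linear space of tensors of order $s$ over any finite field $\FF_q$, and let $1\leq j\leq k$.
\begin{enumerate}
\item We have
$$\alpha_j(C)\leq\min\{\maxwt(D) : D\subseteq C,\ \dim D=k-j+1\}\leq\kappa_s\,\alpha_{\lceil j/2\rceil}(C).$$
\item For all $\ell,\ell'\geq1$ we have $\alpha_j^\ell(C)\leq\kappa_s\,\alpha_{\lceil j/2\rceil}^{\ell'}(C)$.
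\item If at least a fraction $q^{-\gamma}$ of the elements of $C$ have rank at most $w$, then some subcode $D$ of codimension at most $2\gamma$ has $\maxwt(D)\leq\kappa_sw$.
\end{enumerate}
For the geometric rank one may take $\kappa_s=20(s-1)^2$.
\end{theorem}

\begin{proof}
The equations $T(x_1,\ldots,x_{s-1},\cdot)=0$ are forms of degree $e=s-1$ which depend linearly on $T$. Adding zero forms and unused variables, we obtain a linear embedding $V\subseteq E$ under which $\GR=\hgt$. By Theorem~\ref{thm:resultant}, the degree weight $\wt$ satisfies
$$\GR(T)\leq e^{1-n}\wt(T)\leq(s-1)^2\GR(T)\qquad\text{for all } T\in V_K.$$
The first inequality in (1) holds for any weight, by intersecting subcodes. The other statements hold for $\wt$ with the constant $20$, by~\eqref{eq:twenty} and Theorem~\ref{thm:bogolyubov}. Hence they hold for $\GR$ with the constant $20(s-1)^2$. By~\eqref{eq:ARGR}, they hold for $\AR$ with the constant $20(s-1)^2c'_s/c_s$.
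\end{proof}

\section{Asymptotic code distances}\label{sec:asymptotic}

In~\cite[Section~6]{CGL25} it is proved that $\alpha_i(C)\leq\alpha_i^\ell(C)$, provided that extension of scalars preserves minimum distances. This hypothesis is stated there to hold for the rank metric. It fails, however, when ranks are computed over the larger field.

\begin{example}
Let $C\subseteq\FF_q^{k\times k}$ be the field $\FF_{q^k}$, acting on itself by multiplication. Then $\alpha_i(C)=k$ for $1\leq i\leq k$. The code $C_k$ is conjugate to the space of all diagonal matrices over $\FF_{q^k}$. The Singleton Bound and Reed--Solomon codes give $\alpha_i^k(C)=k-i+1$. In particular, the minimum distance drops from $k$ to $1$.
\end{example}

Although a single subcode distance can collapse, the sequence as a whole is stable in both directions.

\begin{corollary}\label{cor:stability}
Let $C\subseteq V$ be a $k$-dimensional code, where $V$ carries a degree weight. For $1\leq i\leq j\leq k$ and all $\ell,\ell'\geq1$,
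$$\alpha_j^\ell(C)\leq20\,\alpha_{\lceil j/2\rceil}^{\ell'}(C)\qquad\text{and}\qquad\frac{j-i+1}{2j}\,d_{k-j+1}(C)\leq\alpha_i^\infty(C)\leq d_{k-i+1}(C).$$
\end{corollary}

\begin{proof}
The middle term of~\eqref{eq:twenty} does not depend on $\ell$, which gives the first inequality. The others follow from Theorem~\ref{thm:main}, since $H_Q^{-1}(x)\to x$ as $Q\to\infty$.
\end{proof}

For block codes, the minimax theorem becomes an equality over an explicit extension. Recall that the $\FF_q$-rank of a vector over $\FF_{q^\ell}$ is the dimension of the $\FF_q$-span of its entries. For $1\leq i\leq m\leq\ell$, there is an $i$-dimensional Gabidulin code in $\FF_{q^\ell}^m$, and its nonzero words have $\FF_q$-rank at least $m-i+1$, see~\cite{Gab85}.

\begin{theorem}\label{thm:exact}
Let $C\subseteq\FF_q^n$ be a $k$-dimensional block code. Then
$$\alpha_i^\infty(C)=\begin{cases}d_{k-i+1}(C)&\text{if } 1\leq i\leq k,\\ \min\{d_{\min}(C),\,n-i+1\}&\text{if } k<i\leq n.\end{cases}$$
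Moreover, $\alpha_i^\ell(C)=\alpha_i^\infty(C)$ for every $\ell\geq k$ in the first case, and for every $\ell\geq n-k$ in the second.
\end{theorem}

\begin{proof}
Let $G$ be a generator matrix of $C$. Expand $x\in\FF_{q^\ell}^k$ in a basis of $\FF_{q^\ell}$ over $\FF_q$, with components $x_1,\ldots,x_\ell\in\FF_q^k$. The support of $xG$ is the support of the subcode $\langle x_1G,\ldots,x_\ell G\rangle$, whose dimension is the $\FF_q$-rank of $x$. In particular, $d_{\min}(C_\ell)=d_{\min}(C)$. By Theorem~\ref{thm:main} and the Singleton Bound, the stated values are therefore upper bounds on $\alpha_i^\ell(C)$ for all $\ell$.

Let $i\leq k\leq\ell$ and let $\Gamma\subseteq\FF_{q^\ell}^k$ be an $i$-dimensional Gabidulin code. By the above, $\{xG : x\in\Gamma\}$ has minimum distance at least $d_{k-i+1}(C)$.

Let $i>k$ and $\ell\geq n-k$. Let $H$ be a parity check matrix of $C$ and let $\Gamma\subseteq\FF_{q^\ell}^{n-k}$ be a Gabidulin code of dimension $i-k$. Then $D=\{v\in\FF_{q^\ell}^n : vH^T\in\Gamma\}$ is an $i$-dimensional supercode of $C_\ell$. If $v\in D\setminus C_\ell$, then $vH^T$ has $\FF_q$-rank at least $n-i+1$. Its entries lie in the $\FF_q$-span of the entries of $v$, so $\wt(v)\geq n-i+1$.
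\end{proof}

\begin{remark}
The bound $\ell\geq k$ cannot be lowered. For the $k$-dimensional simplex code, the word $xG$ has full support only if the $k$ entries of $x$ are linearly independent over $\FF_q$.
\end{remark}

The code distances of a block code are not matroid invariants and do not satisfy duality~\cite{CGL25}. Their asymptotic versions have both properties.

\begin{corollary}
Let $0\neq C\subsetneq\FF_q^n$ be a block code. The sequence $(\alpha_i^\infty(C))_{i=1}^n$ is an invariant of the matroid of $C$, and it determines the sequence $(\alpha_i^\infty(C^\perp))_{i=1}^n$.
\end{corollary}

\begin{proof}
The matroid determines $n$, $k$, and the generalized weights, so the first claim follows from Theorem~\ref{thm:exact}. If $C$ is MDS, then so is $C^\perp$, and both sequences are $n,n-1,\ldots,1$. Otherwise $d_{\min}(C)\leq n-k$. Since the generalized weights of a block code are strictly increasing, Theorem~\ref{thm:exact} gives
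$$\alpha_1^\infty(C)>\cdots>\alpha_k^\infty(C)=\alpha_{k+1}^\infty(C).$$
So the sequence shows that $C$ is not MDS, and it determines $k$ and the generalized weights of $C$. These determine the generalized weights of $C^\perp$ by Wei's duality~\cite{Wei91}, and we conclude by applying Theorem~\ref{thm:exact} to $C^\perp$.
\end{proof}

\end{document}
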